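# Tractable Compositional Models of Belief Functions: A Classification for Bounded Dimension under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiroušek, Vejnarová and Daniel introduced compositional models of belief functions and named the design of efficient computational procedures as their main open problem. We determine for which model structures such procedures exist. We assume that the composed basic assignments have bounded dimension and are given by lists of focal elements, and that the frames are part of the input.

We study four tasks: computing the plausibility of an event concerning one variable, before or after Dempster conditioning on evidence about individual variables, either exactly or with an additive error. For each task we give a structural condition that is sufficient for polynomial time. It is also necessary under the Exponential Time Hypothesis (ETH), taken in its randomized form for the approximate tasks. Three of the conditions involve indecomposable substructures that we call knots. Under ETH, the size of the largest knot also determines the optimal exponent of exact unconditioned inference for each single structure, up to factors depending on the dimension.

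**Keywords.** Belief function, operator of composition, local computation, treewidth, approximate inference, computational complexity.

## 1 Introduction

A compositional model describes a multidimensional belief function by a sequence of low-dimensional basic assignments. Jiroušek, Vejnarová and Daniel [12] defined the operator that assembles them and proved its algebraic laws. This settled how such a belief function can be stored. They left open how to compute with it, and whether local computation applies to an operator that is neither commutative nor associative.

The corresponding questions for probabilities are well understood. Prior probabilities in a Bayesian network can always be approximated by sampling [8]. Bounded treewidth makes exact inference efficient, with or without evidence [14], and it is essentially necessary for this [13].

Marginalization procedures for probabilistic compositional models and their algebraic generalizations were developed in [2, 15]. For the operator of [12], Jiroušek [10] studied local computations in decomposable models. A second operator, derived from Dempster's rule, is compared with it in [11] and is not considered here. Dempster's rule itself is #P-complete [17].

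Our goal is to find all classes of structures of bounded dimension on which inference takes polynomial time. Assignments are given by their focal elements, and the frames may grow with the input. The table shows which quantities must be bounded on the class.

| | exact | approximate |
|---|---|---|
| **without evidence** | size of knots | treewidth of knots |
| **with evidence** | size of connected components | size of knots, and treewidth of the structure |

Sufficiency is unconditional. Necessity assumes ETH in the first column and randomized ETH in the second.

The answer differs considerably from the probabilistic one. A single long loop makes three of the four tasks intractable. On decomposable structures, exact conditioning is hard in general, while approximate conditioning is efficient however implausible the evidence.

We use several ideas from elsewhere. Knots are directed, hereditary relatives of the hinges of Gyssens, Jeavons and Cohen [7]. The lower bounds use Tseitin's parity constraints [20], the splitting of a formula into groups as in [18], and grid minors as in the structural theory of constraint satisfaction [6, 16]. Approximate conditioning rests on the counting theorem of Arenas, Croquevielle, Jayaram and Riveros [1], which van Bremen and Meel [4] applied to probabilistic databases.

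The difficulty specific to composition is that a low-dimensional assignment acts only if it lists the exact projection of the set built so far. This restricts both the algorithms and the hard instances, and knots measure the restriction.

Section 2 fixes the notation and the tasks, and Section 3 introduces knots. Section 4 contains the algorithms and Section 5 the hard instances. The classification is proved in Section 6.

## 2 Notation

Each variable $v$ has a finite nonempty frame $\mathbf X_v$. For a set $K$ of variables, $\mathbf X_K$ is the product of their frames, and $\mathbf X_\emptyset$ has one point. Projections are denoted by $x^{\downarrow K}$ and $A^{\downarrow K}$. The join of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is
$$A\otimes B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

A *basic assignment* $m$ on $\mathbf X_K$ is the distribution of a random nonempty set $A\subseteq \mathbf X_K$. Sets of positive mass are *focal*. The marginal $m^{\downarrow L}$ is the distribution of $A^{\downarrow L}$. The plausibility of an event $e$ is $Pl(e)=P(A\cap e\ne\emptyset)$. Beliefs follow by complementation, so we treat plausibilities only.

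**Definition 1** ([12]). Let $m_1,m_2$ be assignments on $\mathbf X_K,\mathbf X_L$, and put $S=K\cap L$. For $C\subseteq\mathbf X_{K\cup L}$, the value $(m_1\triangleright m_2)(C)$ is

- [a] $m_1(C^{\downarrow K})\,m_2(C^{\downarrow L})/m_2^{\downarrow S}(C^{\downarrow S})$, if the denominator is positive and $C=C^{\downarrow K}\otimes C^{\downarrow L}$;
- [b] $m_1(C^{\downarrow K})$, if $m_2^{\downarrow S}(C^{\downarrow S})=0$ and $C=C^{\downarrow K}\times\mathbf X_{L\setminus K}$;
- [c] zero otherwise.

Compositions are evaluated from left to right. We need the following laws for assignments $m_i$ on $\mathbf X_{K_i}$ [12, Lemmas 1, 3 and 5].

- **(P1)** $(m_1\triangleright m_2)^{\downarrow K_1}=m_1$. Two assignments with the same marginal on $K_1\cap K_2$ commute. In particular, $m^{\downarrow L}\triangleright m=m$.
- **(P2)** If $K_1\supseteq K_2\cap K_3$, then $m_1\triangleright m_2\triangleright m_3=m_1\triangleright m_3\triangleright m_2$.
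- **(P3)** If $K_1\cap K_2\subseteq Y\subseteq K_1\cup K_2$, then $(m_1\triangleright m_2)^{\downarrow Y}=m_1^{\downarrow K_1\cap Y}\triangleright m_2^{\downarrow K_2\cap Y}$.

**Structures.** The *structure* of the model $m=m_1\triangleright\dots\triangleright m_n$ is the sequence $K_1,\dots,K_n$. Put
$$U_j=K_1\cup\dots\cup K_j,\qquad S_j=K_j\cap U_{j-1},\qquad R_j=K_j\setminus U_{j-1}.$$
We assume $R_j\neq\emptyset$, since otherwise $m_j$ has no effect. The *dimension* $\max_j|K_j|$ is at most a fixed number $r$. Constants in exponents may depend on $r$.

Write $i\to j$ if $i\ne j$ and $R_i\cap K_j\neq\emptyset$. This implies $i<j$. Ancestors are taken with respect to these arrows.

For a set $I$ of indices, let $K_I=\bigcup_{i\in I}K_i$. Let $G(I)$ be the graph on $K_I$ in which two variables are adjacent when they lie in a common $K_i$, $i\in I$. Put $G=G(\{1,\dots,n\})$. We denote the treewidth of $G$ by $\mathrm{tw}$, and the largest number of sets $K_j$ in one connected component of $G$ by $\gamma$. A *junction tree* is a tree of sets in which the sets containing any given variable form a subtree.

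**The model as a process.** Definition 1 says that $m$ is the distribution of the set $A=A_n$ generated as follows. Start with $A_0=\mathbf X_\emptyset$. In step $j$, let $D=A_{j-1}^{\downarrow S_j}$.

- If $D$ is focal for $m_j^{\downarrow S_j}$, the step is *active*. It selects a focal element $B_j$ of $m_j$ with projection $D$. A set $B$ is selected with probability $w_j(B)=m_j(B)/m_j^{\downarrow S_j}(B^{\downarrow S_j})$.
- Otherwise the step is *idle*, and $B_j=D\times\mathbf X_{R_j}$.

In both cases $A_j=A_{j-1}\otimes B_j$. The two joined sets have the same projection on $S_j$, and therefore
$$A^{\downarrow U_j}=A_j,\qquad A^{\downarrow K_j}=B_j. \tag{1}$$

If $I$ contains all ancestors of its members, the subsequence indexed by $I$ generates $m^{\downarrow K_I}$. Indeed, the steps outside $I$ do not change the projection on $K_I$, and the steps in $I$ depend only on that projection.

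**The tasks.** An input lists the structure, the frames, and the focal elements of each $m_j$ as lists of tuples, with rational masses in binary. It also names a variable $q$ and a set $E\subseteq\mathbf X_q$. Let $N$ be its length and $f$ the largest number of focal elements of an $m_j$.

*Prior inference* asks for $Pl(x_q\in E)$. In *posterior inference* the input also contains evidence $e=\prod_v E_v$, with $E_v\subseteq \mathbf X_v$ and $Pl(e)>0$. It asks for the Dempster conditional
$$Pl(x_q\in E\mid e)=Pl(e\cap\{x_q\in E\})/Pl(e).$$
An exact task is *tractable* if it can be solved in time polynomial in $N$. An approximate task is tractable if a randomized algorithm attains additive error $\varepsilon$, with probability at least $2/3$, in time polynomial in $N$ and $1/\varepsilon$.

We use ETH in the following form, equivalent to the usual one by [9]: for some $c>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{cM})$. Randomized ETH says the same of bounded-error randomized algorithms.

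## 3 Basic properties of knots

**Definition 2.** Let $J\subseteq\{1,\dots,l-1\}$. The pair $(J,l)$ is *rooted* if every $j\in J$ has an arrow to some member of $J\cup\{l\}$. The boundary of $W\subseteq J$ is
$$\partial W=K_W\cap K_{(J\cup\{l\})\setminus W}.$$
A *split* is a pair $(W,h)$ with $\emptyset\ne W\subseteq J$, $h\in J\setminus W$ and $\partial W\subseteq K_h$. A rooted pair without a split is a *knot*.

We denote by $\kappa$ the largest size $|J|$ of a knot, and by $\tau$ the largest treewidth of $G(J\cup\{l\})$ over all knots.

A knot need not contain all ancestors of $l$. This matters because any step may be idle.

**Lemma 1.** *If $(W,h)$ is a split of a rooted pair $(J,l)$, then $(W,h)$ and $(J\setminus W,l)$ are rooted.*

*For every rooted pair $(J,l)$ one can find in polynomial time a tree of knots $(J_a,l_a)$ with the following properties, where $I_a=J_a\cup\{l_a\}$ and $C_a=K_{I_a}$.*

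1. *The union of the $I_a$ is $J\cup\{l\}$, and each index occurs in a subtree.*
2. *The sets $C_a$ form a junction tree.*
3. *Neighbours $a,b$ share exactly one index $h$, and $C_a\cap C_b=K_h$.*

*Proof.* Let $j\in W$, and let $j\to i\in J\cup\{l\}$ through a variable $v\in R_j\cap K_i$. If $i\notin W$, then $v\in\partial W\subseteq K_h$, so $j\to h$. Thus every member of $W$ has an arrow into $W\cup\{h\}$. It follows that all of $W$ precedes $h$ and that $(W,h)$ is rooted.

If $j\in J\setminus W$ has an arrow to $i\in W$, the corresponding variable again lies in $K_h$. Since $j<i<h$, we get $j\to h$. Hence $(J\setminus W,l)$ is rooted.

To look for a split with a given $h$, connect two members of $(J\cup\{l\})\setminus\{h\}$ when their sets share a variable outside $K_h$. A split exists exactly when some component misses $l$, and that component can be taken as $W$.

If there is no split, the tree has one node. Otherwise construct trees for the two smaller rooted pairs, and connect them at nodes containing $h$. The two trees share only the index $h$, and their common variables are exactly $K_h$. So all three properties are preserved. ∎

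Gluing graphs along cliques does not raise the treewidth above that of the pieces. Hence $G(J\cup\{l\})$ has treewidth at most $\tau$ for every rooted pair. In particular, $\tau$ is the largest treewidth of the graph formed by an index and all its ancestors. Also, $\tau<r(\kappa+1)$.

**Lemma 2.** *Consider the equality*
$$A^{\downarrow S_l}=\Big(\mathbf X_{S_l}\otimes\bigotimes_{j\in J}B_j\Big)^{\downarrow S_l}. \tag{2}$$

1. *For each $l$ one can find in polynomial time a knot $(P_l,l)$ such that (2) holds with $J=P_l$ for every outcome of the process.*
2. *For each outcome, (2) holds for some knot $(J,l)$ in which all steps $j\in J$ are active.*

*Consequently, $B_l$ always belongs to a list $\mathcal B_l$ of at most $f+(nf+1)^\kappa$ sets. This list can be computed in polynomial time when $\kappa$ is bounded.*

*Proof.* For the first assertion, start with the set $J$ of all ancestors of $l$. For the second, start with the active indices from which $l$ is reachable through active indices. In both cases $(J,l)$ is rooted, and $J$ contains every active index with an arrow into $J\cup\{l\}$.

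The inclusion $\subseteq$ in (2) is clear. Take $x$ in the join on the right. We build a member of $A_{l-1}$ that agrees with $x$, one step at a time.

- If $j\in J$, copy $x$ on $R_j$. This is allowed because $x^{\downarrow K_j}\in B_j$.
- If $j\notin J$ is idle, every extension is allowed, so copy $x$ wherever it is defined.
- If $j\notin J$ is active, then $x$ is defined nowhere on $R_j$, so take any allowed extension.

This proves (2) for the initial $J$.

Now let $(W,h)$ be a split, and let $x$ belong to the join for $J\setminus W$. By (1), some $y\in A$ agrees with $x$ on $K_h$. Since $\partial W\subseteq K_h$, we can extend $x$ to $K_W$ by the values of $y$. The result belongs to the join for $J$. So removing $W$ preserves (2), and by Lemma 1 repeated removal ends in a knot.

Finally, $B_l$ is either focal for $m_l$ or a cylinder over $A^{\downarrow S_l}$. By the second assertion, the latter set is determined by at most $\kappa$ focal elements of the input. ∎

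**Lemma 3.** *Let $(J,l)$ be rooted. Let $B_i\subseteq\mathbf X_{K_i}$, $i\in J\cup\{l\}$, be the projections of their own join $A'$. Then, in the tree of Lemma 1,*
$$A'^{\downarrow C_a}=\bigotimes_{i\in I_a}B_i .$$

*Proof.* Only $\supseteq$ needs an argument. Take $x$ in the right-hand side. Each branch at $a$ meets $C_a$ in a set $K_h$ with $h\in I_a$. Extend $x$ to the branch by a member of $A'$ that agrees with $x$ on $K_h$. Different branches share no variable outside $C_a$. The resulting tuple satisfies every $B_i$ and hence lies in $A'$. ∎

**Example 1.** Four families will serve as illustrations.

(a) *Decomposable structures* are those in which every $S_j$, $j>1$, lies in an earlier $K_i$. They have $\mathrm{tw}<r$ and $\kappa\le1$.

To see the latter, let $(J,l)$ be rooted with $|J|\ge2$, and put $h=\max J$. Then $S_l\cap U_h$ meets $R_h$. Let $K_i$ be the first set containing $S_l\cap U_h$, so that $i\geq h$. If $i>h$, this set would lie in $S_i$ and hence in a set preceding $K_i$. So $i=h$, and $(J\setminus\{h\},h)$ is a split.

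(b) A *loop* is the sequence $\{1\},\{1,2\},\dots,\{k-1,k\},\{1,k,k+1\}$. It has $\mathrm{tw}=2$, and $(\{2,\dots,k\},k+1)$ is a knot of size $k-1$.

(c) Take $\{1\},\dots,\{k\}$, followed by $\{i,i',v_{ii'}\}$ for all $i<i'$, with new variables $v_{ii'}$. For $k\ge3$ we have $\kappa=2$ and $\mathrm{tw}=k-1$.

(d) In a *directed grid*, each variable is introduced together with its left and upper neighbours. Every other index is an ancestor of the last one, so $\tau$ is unbounded. ♦

## 4 Computational procedures

We first show that local computation needs only (P1)–(P3).

**Lemma 4.** *Let sets $C_a$ with union $U_n$ form a junction tree, and let $K_j\subseteq C_{a(j)}$ for every $j$. Put $\mu_j^a=(m_1\triangleright\dots\triangleright m_j)^{\downarrow C_a\cap U_j}$. Then*
$$\mu_j^a=\begin{cases}\mu_{j-1}^a\triangleright m_j,&a=a(j),\\[2pt] (\mu_j^b)^{\downarrow C_a\cap C_b\cap U_j}\triangleright\mu_{j-1}^a,&a\ne a(j),\end{cases} \tag{3}$$
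*where $b$ is the neighbour of $a$ in the direction of $a(j)$. Starting from the trivial assignments $\mu_0^a$, these equations determine all $\mu_j^a$.*

*Proof.* The first case is (P3).

For the second, fix an edge of the tree. Let $L,L'$ be the unions of the sets on its two sides, and put $Z=L\cap L'$. Let $\mu=m_1\triangleright\dots\triangleright m_{j-1}$ and $\nu=\mu\triangleright m_j$. Write $\mu^Y$ and $\nu^Y$ for the marginals on $Y\cap U_{j-1}$ and $Y\cap U_j$, respectively.

We prove by induction on $j$ that $\mu=\mu^L\triangleright\mu^{L'}$. This is trivial for $j=1$, and by (P1) it is symmetric in the two sides. Name the sides so that $a(j)$ is on the side of $L$. By (P2) and (P1),
$$\nu=\mu^L\triangleright\mu^{L'}\triangleright m_j=\mu^L\triangleright m_j\triangleright\mu^{L'}=\nu^L\triangleright\mu^{L'}.$$
By (P3), $\nu^Y=\nu^Z\triangleright\mu^Y$ whenever $Z\subseteq Y\subseteq L'$. Taking $Y=C_a$, where $a$ is the end of the edge on the side of $L'$, gives (3). Taking $Y=L'$ gives
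$$\nu^{L'}\triangleright\nu^L=\nu^Z\triangleright\mu^{L'}\triangleright\nu^L=\nu^Z\triangleright\nu^L\triangleright\mu^{L'}=\nu,$$
which completes the induction.

The equations form a recursion on $j$ and on the distance from $a(j)$, so their solution is unique. ∎

**Lemma 5.**

1. *Exact prior inference takes time $N^{O((\kappa+1)^2)}$.*
2. *Approximate prior inference is tractable if $\tau$ is bounded.*
3. *Exact posterior inference takes time $N^{O(\gamma)}$.*

*Proof.* For the first two assertions, let $q\in R_l$ and keep only $l$ and its ancestors.

1. Apply (3) on the tree of Lemma 1. By Lemmas 2 and 3, each final table has at most $(f+(nf+1)^\kappa)^{\kappa+1}$ focal elements. Each of them has at most $N^{r(\kappa+1)}$ tuples. Earlier tables are marginals of the final ones, so they are no larger. Every mass is a multiple of $1/Q$, where $Q$ is the product of the denominators of all $w_j(B)$. Hence the numbers have polynomial length.

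2. Find a tree decomposition of width at most $\tau$ [3], and simulate the process. Maintain the sets $A_j^{\downarrow C_a\cap U_j}$ by (3), with $m_j$ replaced by the assignment concentrated on the selected $B_j$. The set $D$ needed in step $j$ is read from the node $a(j)$. One run takes polynomial time, and $O(\varepsilon^{-2})$ runs suffice.

3. The set $A$ is a product of independent sets, one for each component of $G$. The components not containing $q$ cancel in the conditional. The remaining component has at most $f^\gamma$ outcomes, each with at most $N^{r\gamma}$ tuples, and we enumerate them. ∎

**Remark.** If all frames have at most $d$ elements, tables on a decomposition of width $\tau$ have at most $2^{d^{\tau+1}}$ focal elements. So for bounded frames, bounded $\tau$ already makes exact prior inference tractable. The lower bounds of Section 5 use growing frames.

The square in the first bound comes from idle steps, which can produce many more than $f$ sets $B_j$. For a fixed structure, a signed expansion removes it.

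**Lemma 6.** *Exact prior inference takes time $2^nN^{O(\kappa+1)}$.*

*Proof.* Let $q\in R_l$ and $E\neq\emptyset$. Then
$$1-Pl(x_q\in E)=\sum_B w_l(B)\,P(A^{\downarrow S_l}=B^{\downarrow S_l}),$$
where $B$ runs over the focal elements of $m_l$ whose projection on $q$ misses $E$. So it suffices to compute $P(A^{\downarrow S_l}=D^*)$ for a given nonempty $D^*$. Put $B_l=D^*\times\mathbf X_{R_l}$.

*The expansion.* Extend $w_j$ by zero to non-focal sets. With brackets denoting indicators, put
$$\omega_j(B)=w_j(B)-[\,B=D\times\mathbf X_{R_j}\text{ for some focal element }D\text{ of }m_j^{\downarrow S_j}\,].$$
At most $2f$ sets have nonzero $\omega_j$, and for every $D$,
$$\sum_{B:\,B^{\downarrow S_j}=D}\omega_j(B)=0. \tag{4}$$
Given $A_{j-1}^{\downarrow S_j}=D$, step $j$ selects $B$ with probability
$$[B=D\times\mathbf X_{R_j}]+[B^{\downarrow S_j}=D]\,\omega_j(B),$$
whether it is active or idle. Multiply these expressions over $j<l$, and let $J$ be the set of steps in which the second term is taken. We obtain
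$$P(A^{\downarrow S_l}=D^*)=\sum_{J\subseteq\{1,\dots,l-1\}}\ \sum_{(B_j)_{j\in J}}\chi_J\prod_{j\in J}\omega_j(B_j). \tag{5}$$
Here $\chi_J$ is the indicator of the condition that, for every $j\in J\cup\{l\}$,
$$\Big(\mathbf X_{S_j}\otimes\bigotimes_{i\in J,\ i<j}B_i\Big)^{\downarrow S_j}=B_j^{\downarrow S_j}.$$

If $(J,l)$ is not rooted, some $j\in J$ has no arrow into $J\cup\{l\}$. Then $\chi_J$ depends on $B_j$ only through $B_j^{\downarrow S_j}$, and the inner sum vanishes by (4).

*Rooted terms.* Let $(J,l)$ be rooted, and take the tree of Lemma 1. We show that $\chi_J$ is a conjunction of local conditions on this tree.

Form an auxiliary sequence. It begins with a vacuous one-dimensional assignment for each variable of $K_{J\cup\{l\}}$ lying in no $R_j$, $j\in J\cup\{l\}$. It continues with the assignments concentrated on $B_j$, $j\in J\cup\{l\}$, in increasing order. These steps keep their original sets $S_j$.

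The auxiliary sequence generates a single set $A'$. We have $\chi_J=1$ exactly when all its steps are active. By (1), this holds exactly when $A'^{\downarrow K_j}=B_j$ for all $j\in J\cup\{l\}$.

Put $A_a=\bigotimes_{i\in I_a}B_i$. We claim that $\chi_J=1$ if and only if both of the following hold:

- (α) $A_a^{\downarrow K_i}=B_i$ whenever $i\in I_a$;
- (β) the assignments concentrated on the respective projections of the sets $A_a$ satisfy equations (3) for the auxiliary sequence.

If $\chi_J=1$, then $A'$ is the join of the $B_j$, and Lemma 3 gives $A_a=A'^{\downarrow C_a}$. Hence (α) holds, and (β) follows from Lemma 4. Conversely, (β) and the uniqueness in Lemma 4 give $A_a=A'^{\downarrow C_a}$. Then (α) gives $A'^{\downarrow K_j}=B_j$.

Each condition involves one node or two neighbouring nodes. The inner sum in (5) can therefore be evaluated by the ordinary sum-product recursion on the tree. The states of a node $a$ are the at most $(2f)^{\kappa+1}$ tuples $(B_i)_{i\in I_a}$. Neighbours must agree on their common index, and each weight $\omega_j$ is attached to one node. This takes time $N^{O(\kappa+1)}$ for each of the at most $2^n$ sets $J$. ∎

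Plain sampling cannot handle evidence of exponentially small plausibility. For this we use the following theorem of [1]. *Given a nondeterministic tree automaton and a number of nodes in unary, the number of accepted labelled trees of that size can be approximated with relative error $\varepsilon$ and failure probability $\eta$ in randomized time polynomial in the input, $1/\varepsilon$ and $\log(1/\eta)$.*

**Lemma 7.** *If $\kappa$ and $\mathrm{tw}$ are bounded, then $Pl(e)$ for $e=\prod_vE_v$ can be approximated with relative error $\varepsilon$ in randomized time polynomial in $N$ and $1/\varepsilon$. In particular, approximate posterior inference is tractable.*

*Proof.* Let $Q_j$ be a common denominator of the numbers $w_j(B)$, of polynomial length. For each focal element $D$ of $m_j^{\downarrow S_j}$, divide $\{0,\dots,Q_j-1\}$ into intervals of lengths $Q_jw_j(B)$, one for each focal $B$ with projection $D$. The process thus becomes a function of independent uniform integers $u_j\in\{0,\dots,Q_j-1\}$.

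*A constraint system.* For fixed $u$, take unknowns $x_v\in E_v$ and $B_j\in\mathcal B_j$. The $j$-th constraint has two parts:

- $x^{\downarrow K_j}\in B_j$;
- $B_j$ is the set that step $j$ selects from $u_j$, when $D$ is computed by (2) from the sets $B_i$, $i\in P_j$.

By Lemma 2 and induction on $j$, the second parts force the $B_j$ to be the true outcome. So the system is solvable exactly when $A\cap e\neq\emptyset$. All its domains have polynomial size.

*Its treewidth.* Take a tree decomposition of $G$ of width $\mathrm{tw}$, and regard its bags as sets of unknowns $x_v$. Let $Y_i$ be the union of the sets $R_j$ over all $j$ reachable from $i$ by at most $\kappa$ arrows, including $j=i$. Add the unknown $B_i$ to every bag meeting $Y_i$.

The set $Y_i$ is connected in $G$, so these bags form a subtree. Each index has at most $r$ incoming arrows, so each bag receives at most $(\mathrm{tw}+1)(1+r+\dots+r^\kappa)$ new unknowns. Every $i\in P_j$ reaches $j$ by at most $\kappa$ arrows. Hence a bag containing $K_j$ now contains all unknowns of the $j$-th constraint.

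*The automaton.* By duplicating bags, make the tree rooted and binary, with a separate leaf for each constraint. Below the $j$-th such leaf attach a path long enough to hold the binary digits of $u_j$. Label each node by its name, and each path node also by a bit.

The automaton checks the shape and the names. It guesses the values of the unknowns in each bag and checks that neighbouring bags agree. Given these values, the $j$-th constraint is either violated or requires $u_j$ to lie in an interval. This is checked along the path by comparison with the two endpoints.

The automaton has polynomial size. Its accepted trees correspond bijectively to the vectors $u$ for which $A\cap e\ne\emptyset$. Their number is $Pl(e)\prod_jQ_j$, so the theorem of [1] applies. The posterior plausibility is a quotient of two such plausibilities. ∎

## 5 Hard models

In this section the structure is fixed. A *$\delta$-reduction* turns a 3-CNF formula with $M$ clauses into an input with this structure in time $2^{\delta M}\mathrm{poly}(M)$. The polynomial may depend on the structure. A reduction may also stop early after finding the formula unsatisfiable.

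Two devices let us prescribe the steps of the process.

First, a vacuous $m_j$, concentrated on $\mathbf X_{K_j}$, always gives $A_j=A_{j-1}\times\mathbf X_{R_j}$. All assignments not specified below are vacuous, and all unspecified frames have one element.

Second, let $F_j\subseteq\mathbf X_{K_j}$ be a random set with $F_j^{\downarrow S_j}=\mathbf X_{S_j}$. Let $\mathcal D_j$ be a list of nonempty sets containing every possible value of $A_{j-1}^{\downarrow S_j}$. Define $m_j$ as the distribution of $D\otimes F_j$, with $D$ uniform on $\mathcal D_j$ and independent of $F_j$. Then step $j$ acts as $A_j=A_{j-1}\otimes F_j$, with $F_j$ independent of the past. We say that $m_j$ *implements* $F_j$.

The lists $\mathcal D_j$ must be short and easy to compute. The next construction achieves this by passing information through a knot so that only its last step can see it.

Fix a knot $(J,l)$ and a prime $p$. For all $i<i'$ in $J\cup\{l\}$ and all $v\in K_i\cap K_{i'}$, introduce a coordinate $y_{v,i,i'}\in\mathbb Z_p$, *stored at* $v$. For $j\in J$ put
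$$\varphi_j(y)=\sum_{v,\ i'>j}y_{v,j,i'}-\sum_{v,\ i<j}y_{v,i,j}.$$
This form involves only coordinates stored in $K_j$.

Connect two members of $J$ if their sets share a variable outside $K_l$, and call the components *strands*. For a strand $W$ put $\varphi_W=\sum_{j\in W}\varphi_j$.

**Lemma 8.**

1. *Each $\varphi_j$ involves a coordinate stored in $R_j$. There are at most $r$ strands. The forms $\varphi_W$ are linearly independent and involve only coordinates stored in $S_l$.*
2. *For $h\in J$, arbitrary values can be prescribed simultaneously to the coordinates stored in $K_h$ and to the forms $\varphi_j$, $j\in J\setminus\{h\}$.*
3. *Values $z$ of the coordinates stored in $S_l$ and values $\sigma_j$ of all the forms $\varphi_j$ can be prescribed simultaneously if and only if $\varphi_W(z)=\sum_{j\in W}\sigma_j$ for every strand $W$.*

*Proof.* Since the pair is rooted, $\varphi_j$ involves a coordinate stored in $R_j$. This coordinate occurs in no earlier form. Hence the $\varphi_j$ are independent, and so are the $\varphi_W$.

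The last index $j$ of a strand has an arrow leaving the strand. The corresponding variable lies in $R_j\cap K_l$. Different strands give different variables, so there are at most $r$ strands.

In a combination $\sum_jc_j\varphi_j$, the coefficient of $y_{v,i,i'}$ is $c_i-c_{i'}$, where $c_l=0$. So the combination involves only coordinates stored in $S_l$ exactly when $c$ is constant on strands. This completes the first assertion. By the solvability criterion for linear systems, it also gives the third.

For the second, suppose that $c_h=0$ and that the combination involves only coordinates stored in $K_h$. Then $W=\{j:c_j\ne0\}$ satisfies $\partial W\subseteq K_h$. A knot has no split, so $W=\emptyset$. Thus the forms $\varphi_j$, $j\ne h$, remain independent when the coordinates stored in $K_h$ are fixed. ∎

**Lemma 9.** *If $\kappa\ge1$, there is a $(3r/\kappa)$-reduction to prior inference whose answer is positive exactly for satisfiable formulas. There is also a $(3r/\kappa)$-reduction to posterior inference whose answer is at least $3/4$ for satisfiable formulas and $0$ otherwise.*

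*Proof.* Take a knot $(J,l)$ of size $\kappa$, the prime $p=2$, and a strand $W_0$ of size $k\ge\kappa/r$.

*Random choices.* Distribute the clauses among the members of $W_0$, at most $\lceil M/k\rceil$ to each. Every $j\in W_0$ draws a truth assignment to the propositional variables of its clauses, uniformly among those satisfying these clauses. If there is none, we stop.

A *test* consists of two members of $W_0$ and a propositional variable occurring in the clauses of both. Add one dummy test. For a test $t$, let $s_j(t)$ be the value that $j$ gives to the tested variable if $j$ takes part in $t$. Put $s_j(t)=0$ for all other $j\in J$. The drawn assignments are compatible exactly when
$$\sum_{j\in W_0}s_j(t)=0\quad\text{for every test }t. \tag{6}$$
The probability $\pi$ of (6) is $0$ if the formula is unsatisfiable, and at least $8^{-M}$ otherwise.

*The steps in $J$.* A variable $v\in K_J$ either has a special value $\bot$ or carries values of the coordinates stored at $v$. In the latter case, if $v\notin K_l$, it also carries a test. For $j\in J$, let $F_j$ consist of tuples of two kinds:

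- all variables of $R_j$ equal $\bot$;
- no variable of $K_j$ equals $\bot$, and for some test $t$ all variables of $K_j\setminus K_l$ carry $t$ and $\varphi_j(y)=s_j(t)$.

The first kind guarantees $F_j^{\downarrow S_j}=\mathbf X_{S_j}$.

For $h\in J$, the set $A_{h-1}^{\downarrow S_h}$ does not depend on the random choices. Indeed, take a tuple satisfying all $F_j$, $j<h$, for choices $s$, and let $s'$ be other choices. Keep its symbols $\bot$, its tests, and its coordinates in $K_h$. By Lemma 8(2), the other coordinates can be changed so that every constraint of the second kind holds with $s'$ in place of $s$.

So each $\mathcal D_h$ may consist of a single set. Since the structure is fixed, exhaustive search finds it in time $\mathrm{poly}(M)$. The assignment implementing $F_h$ has at most $8^{\lceil M/k\rceil}$ focal elements, each of size $\mathrm{poly}(M)$.

*The last step.* Consider a member of $A_{l-1}$ with no $\bot$ in $S_l$. Since $(J,l)$ is rooted, downward induction shows that its projection on every $K_j$, $j\in J$, is of the second kind. Within each strand the tests then coincide.

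By Lemma 8(3), a $\bot$-free tuple $z$ therefore belongs to $A^{\downarrow S_l}$ exactly when every strand $W$ has a test $t$ with $\varphi_W(z)=\sum_{j\in W}s_j(t)$. The forms $\varphi_W$ are independent. So (6) fails exactly when $A^{\downarrow S_l}$ contains a $\bot$-free tuple with $\varphi_{W_0}(z)=1$.

Put $g(D)=0$ if $D\subseteq\mathbf X_{S_l}$ contains such a tuple, and $g(D)=1$ otherwise. Give a variable $q\in R_l$ the frame $\{0,1\}$. Let $m_l$ be uniform on the sets $D\times\{g(D)\}$, over all nonempty $D$. The variables of $S_l$ carry no tests, so the number of these sets does not depend on $M$. We obtain $Pl(x_q=1)=\pi$.

For the second reduction, add a value $2$ to the frame of $q$. Let step $l$ select it instead of $g(D)$ with probability $\eta=8^{-M}/4$. Take the evidence $x_q\in\{1,2\}$. Then
$$Pl(x_q=1\mid e)=\frac{(1-\eta)\pi}{(1-\eta)\pi+\eta},$$
which is $0$ or at least $3/4$, as required. ∎

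**Remark.** Apply this construction to a loop, with one clause for each index of the knot in Example 1(b). Each variable of $K_J$ stores one coordinate, and $\mathcal D_h=\{\mathbf X_{S_h}\}$. The construction then takes polynomial time, and $\pi$ is a known multiple of the number of satisfying assignments. So exact prior inference on loops is #P-hard.

The two treewidth bounds use a standard encoding, which we include for completeness.

**Lemma 10.** *For every $k\geq 2$, each graph of sufficiently large treewidth has a connected subgraph $H$ with the following property. A 3-CNF formula with $M$ clauses can be turned into a system of binary constraints on the edges of $H$ that is solvable exactly when the formula is satisfiable. The domains have at most $64^{\lceil M/k\rceil}$ elements, and the construction takes time $2^{O(M/k)}\mathrm{poly}(M)$.*

*Proof.* By the grid minor theorem [19], a graph of sufficiently large treewidth has a $k\times k$ grid as a minor. Let $H$ consist of the branch sets and the edges realizing the grid.

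Divide the clauses into $k$ nearly equal groups. A value of the cell $(a,b)$ is a compatible pair of satisfying assignments for groups $a$ and $b$. For $a=b$ the two assignments thus coincide. Neighbours in a row must agree on the first assignment, and neighbours in a column on the second.

Give each vertex of $H$ the domain of its cell, and require equality inside branch sets. Solutions correspond to pairwise compatible satisfying assignments of the groups. ∎

If a domain in Lemma 10 is empty, the reductions below stop.

**Lemma 11.** *For every $\delta>0$, each structure with sufficiently large $\tau$ has a $\delta$-reduction to prior inference whose answer is $0$ for satisfiable formulas and $1$ otherwise.*

*Proof.* Take a knot $(J,l)$ of treewidth $\tau$ and a prime $p>|J|$. Deleting $K_l$ from $G(J\cup\{l\})$ lowers the treewidth by at most $r$. Apply Lemma 10 to the remaining graph.

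Each variable of $K_J$ carries the coordinates stored at it. The vertices of $H$ also carry a value from their domain. For $j\in J$, let $F_j$ consist of the tuples for which either

- $\varphi_j=0$, or
- $\varphi_j=1$ and all constraints on edges of $H$ inside $K_j$ hold.

By Lemma 8(1), $F_j^{\downarrow S_j}=\mathbf X_{S_j}$. By Lemma 8(2), with all forms set to zero, $A_{h-1}^{\downarrow S_h}=\mathbf X_{S_h}$ for every $h\in J$. So $F_h$ is implemented by the assignment concentrated on it.

For a strand $W$, let $b_W$ be the largest number of indices in $W$ whose constraints can hold simultaneously. Different strands share no vertex of $H$. Hence Lemma 8(3) gives
$$A^{\downarrow S_l}=\{z:\varphi_W(z)\in\{0,\dots,b_W\}\text{ for every strand }W\}.$$
Let $D^*$ be the same set with $|W|$ in place of $b_W$. The $\varphi_W$ are independent and $p>|W|$. So $A^{\downarrow S_l}=D^*$ exactly when the constraint system is solvable.

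Give $q\in R_l$ the frame $\{0,1\}$, and concentrate $m_l$ on $D^*\times\{1\}$. If the system is solvable, $Pl(x_q=0)=0$. Otherwise step $l$ is idle and $Pl(x_q=0)=1$.

The construction takes time $2^{O(M/k)}\mathrm{poly}(M)$, and $k$ grows with $\tau$. ∎

The next construction uses only Bayesian assignments. It follows the idea behind the hardness of approximate probabilistic inference [5].

**Lemma 12.** *For every $\delta>0$, each structure with sufficiently large $\mathrm{tw}$ has a $\delta$-reduction to posterior inference whose answer is at most $1/5$ for satisfiable formulas and $1$ otherwise.*

*Proof.* Apply Lemma 10 to $G$, and add a value $*$ to each domain. On every edge of $H$, allow $(*,*)$ and forbid pairs with exactly one $*$. Since $H$ is connected, the only new solution is the constant $*$.

Every variable carries a binary flag, and the vertices of $H$ also carry a domain value. Step $j$ draws the domain values in $R_j$ independently, each old value being four times as likely as $*$. It sets the flags in $R_j$ to $1$ exactly when all constraints inside $K_j$ hold. Every $A_j$ is a singleton, so the list of all singletons serves as $\mathcal D_j$.

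The evidence is that all flags equal $1$. Its plausibility is positive, and conditioning on it gives a random solution. Each old solution is at least four times as likely as the constant $*$. The event that a fixed vertex of $H$ carries $*$ therefore has the required posterior plausibility. The running time is as in Lemma 11. ∎

The last construction adapts to an arbitrary connected structure the hardness of intersecting independent random sets, which underlies [17].

**Lemma 13.** *Each structure has a $(3(r+1)/\gamma)$-reduction producing a model and evidence $e$ such that $Pl(e)<1$ exactly for satisfiable formulas.*

*Proof.* Take a component with $\gamma$ indices, and distribute the at most $3M$ propositional variables evenly among them. Index $j$ draws a uniform truth assignment to its share. There are at most $f_0=2^{\lceil3M/\gamma\rceil}$ possibilities. Let $Z_j$ be the set of clauses in which this partial assignment makes no literal true.

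Each variable of the component carries a clause and a binary flag. Let $F_j$ consist of the tuples in which either all flags in $R_j$ are $0$, or all variables of $K_j$ carry the same clause and this clause belongs to $Z_j$.

The flags in $R_i$ are constrained only by $F_i$, and they can always be set to $0$. Hence $A_{j-1}^{\downarrow S_j}$ depends only on the sets $Z_i$ with $i\to j$. So $\mathcal D_j$ has at most $f_0^r$ members, and $F_j$ can be implemented in time $f_0^{r+1}\mathrm{poly}(M)$.

Let $e$ say that all flags in the component equal $1$. By connectedness, $A$ meets $e$ exactly when $\bigcap_jZ_j\ne\emptyset$. This happens exactly when the drawn truth assignment falsifies the formula. ∎

## 6 Tractable compositional models

We can now state the classification. The class of structures is arbitrary and need not be decidable or closed under any operation.

**Theorem 1.** *Let $\mathcal C$ be a class of structures of bounded dimension. Consider all models with structure in $\mathcal C$, on arbitrary finite frames, given by lists of focal elements.*

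1. *Exact prior inference is tractable if and only if $\kappa$ is bounded on $\mathcal C$.*
2. *Approximate prior inference is tractable if and only if $\tau$ is bounded on $\mathcal C$.*
3. *Exact posterior inference is tractable if and only if $\gamma$ is bounded on $\mathcal C$.*
4. *Approximate posterior inference is tractable if and only if both $\kappa$ and $\mathrm{tw}$ are bounded on $\mathcal C$.*

*The "if" parts are unconditional. The "only if" parts assume ETH in assertions 1 and 3, and randomized ETH in assertions 2 and 4.*

*Proof.* The "if" parts are Lemmas 5 and 7.

Conversely, suppose that one of the tasks can be solved in time $O(N^\alpha)$, with $\alpha\ge1$. For the approximate tasks, fix $\varepsilon=1/4$. Let $c$ be the constant in the relevant form of ETH, and choose $0<\delta<c/\alpha$.

If the stated condition fails, $\mathcal C$ contains a structure with a $\delta$-reduction. It is supplied by Lemma 9 for the first task, Lemma 11 for the second, Lemma 13 for the third, and Lemma 9 or 12 for the fourth. Fix this one structure.

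In the first, second and fourth tasks, the answer decides satisfiability. In the two approximate tasks, this is because the gap between the two cases exceeds $2\varepsilon$.

In the third task, write $Pl(e)$ as a telescoping product of conditional plausibilities, adding the conditions $x_v\in E_v$ one at a time and stopping if a factor is zero. A constant number of queries then gives $Pl(e)$ and decides satisfiability.

In every case the total time is $2^{\alpha\delta M}\mathrm{poly}(M)=O(2^{cM})$, a contradiction. ∎

For the exact tasks, the parameters also determine the degree of the polynomial.

**Theorem 2.** *For every $r$ there are constants $c_1,c_2>0$ such that the following holds for every single structure of dimension at most $r$, with inputs as in Theorem 1.*

1. *Exact prior inference is possible in time $O(N^{c_2(\kappa+1)})$. Under ETH, it is impossible in time $O(N^\alpha)$ for $1\le\alpha<c_1\kappa$.*
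2. *Exact posterior inference is possible in time $O(N^{c_2\gamma})$. Under ETH, it is impossible in time $O(N^\alpha)$ for $1\le\alpha<c_1\gamma$.*

*Proof.* The upper bounds are Lemma 6, in which $2^n$ is now a constant, and Lemma 5(3).

For the lower bounds, put $c_1=c/(3(r+1))$. The reductions of Lemmas 9 and 13 then satisfy $\alpha\delta<c$, and the preceding proof applies. ∎

**Example 2.** The four conditions form a chain:
$$\gamma\text{ bounded}\ \Rightarrow\ \kappa,\mathrm{tw}\text{ bounded}\ \Rightarrow\ \kappa\text{ bounded}\ \Rightarrow\ \tau\text{ bounded}.$$
The families of Example 1 show that none of the implications can be reversed. Under randomized ETH, their tasks are tractable as follows.

| Family | exact posterior | approximate posterior | exact prior | approximate prior |
|---|---|---|---|---|
| (a) decomposable, $r\ge2$ | no | yes | yes | yes |
| (c) all pairs | no | no | yes | yes |
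| (b) loops | no | no | no | yes |
| (d) directed grids | no | no | no | no |

For Bayesian networks, all four tasks are tractable on families (a) and (b), and the last task is tractable on every family. ♦

## 7 Conclusions

We have answered the computational question of [12] for four basic inference tasks, for models of bounded dimension given by their focal elements. Under ETH and its randomized form, the procedures of Section 4 cover every class of structures on which polynomial time is possible for arbitrary frames.

Local computation does apply to the operator of composition, but small cliques do not make it efficient. Exact prior inference and approximate conditioning both require small knots. The knot size $\kappa$ is therefore a quantity to control, along with treewidth, when a model is designed or learned.

Our classification does not cover assignments of unbounded dimension or frames of a fixed size. Nor does it cover inputs promised to be perfect sequences. For those, prior inference about one variable is trivial by [12, Theorem 1], but posterior inference remains to be classified. We also do not know the optimal exponents of the two approximate tasks.
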